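# A SHARP PASSIVITY THRESHOLD FOR LEARNING TO STABILIZE CONTROL-AFFINE SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the cost of stabilizing an unknown control-affine system along a single trajectory. We assume only that the input matrix is bounded and that some unknown linear gain of bounded norm contracts some unknown quadratic norm, with factor $q$ and condition number at most $\kappa$. The cost changes sharply when $\varrho=q(\kappa+1)/(2\sqrt\kappa)$ crosses one. For $\varrho<1$, a model-free randomized controller with polynomial running time has energy gain $\exp(O(d_u^3+d_u\log(1/\delta)))$ with probability $1-\delta$. Here $d_u$ is the number of inputs, and the bound holds for every state dimension and every oblivious disturbance. Our lower bounds apply when $d_u$ is large, states outnumber inputs, and the product of the input and gain bounds exceeds an absolute constant. They show that both terms in the exponent are optimal unless $\delta$ is doubly exponentially small, and that for $\varrho>1$ every controller has a gain at least doubly exponential in $d_u$. They also show that deterministic guarantees and bounds on the expected quadratic cost are at least doubly exponential on both sides of the threshold.

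## 1 INTRODUCTION

Consider the unknown system

$$x_{t+1}=f(x_t,u_t)+w_t,\qquad f(x,u)=A(x)+B(x)u, \tag{1}$$

with state $x_t\in\mathbb R^{d_x}$, input $u_t\in\mathbb R^{d_u}$, and disturbance $w_t$. A controller that starts without a stabilizing feedback must learn while the state grows. For linear systems, the resulting cost is exponential in the size of the system (Chen & Hazan, 2021).

For nonlinear systems, Anonymous (2026) proposed a natural hypothesis: some unknown linear gain admits some unknown quadratic Lyapunov function. We ask what stabilization costs when no other knowledge of $A$ and $B$ is available, apart from a bound on $B$. Earlier results leave this open for three reasons.

**(i) Additional model information.** Anonymous (2026) certifies a gain using a sieve with known global error bounds, a known noise bound, and an excitation condition. Muehlebach et al. (2026) use a known model class and persistent excitation. Sukhija et al. (2024) require a drift condition for every candidate policy. Ghai et al. (2022) treat small perturbations of a linear system.

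**(ii) Exhaustive search.** Model-free switching avoids identification, but the transient bound of Li et al. (2023) is exponential in the number of destabilizing candidates. A net of linear gains has exponentially many elements, so this bound is doubly exponential in $d_xd_u$. Li et al. ask whether the structure of the controllers can reduce it.

**(iii) Conditioning on success.** The regret bounds of Anonymous (2026) start after certification has succeeded. They include neither the cost of reaching that point nor the cost of failure. Both are part of the expected cost in the original control problem.

We show that the answer is governed by a passivity condition. Our contributions are as follows.

- **An efficient controller.** If $\varrho=q(\kappa+1)/(2\sqrt\kappa)<1$, a normalized one-point gradient update has a singly exponential gain that does not depend on $d_x$ (Theorem 1). It needs no model, excitation condition, noise bound, or regularity in $x$. Given a noise bound, the exponential factor can be confined to a term of the average cost that vanishes with the horizon (Theorem 4).
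- **The optimal exponent and tail.** Below the threshold, the logarithm of the minimax gain has order $d_u^3+d_u\log(1/\delta)$, under the size conditions of Corollary 1. The second term forces a polynomial tail of index $O(1/d_u)$ over a doubly exponential range (Theorem 2). High-probability stabilization therefore does not yield a singly exponential expected cost.
- **Sharpness of the threshold.** If $\varrho>1$, states outnumber inputs, and the input and gain bounds have product at least one, every controller suffers a doubly exponential transient (Theorem 3). This holds even with a known constant input matrix and Lipschitz dynamics. Passivity has long been a sufficient condition for particular adaptive laws. In this class it marks a limit for all controllers.

Appendix A.2 discusses related work and the origins of our techniques.

## 2 PRELIMINARIES

Notation is collected in Appendix A.1. We write $d=d_u$ and fix known constants $L,\mathcal K>0$, $\kappa\ge1$, and $q\in(0,1)$.

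**Assumption 1.** The plant $f$ has the following properties.

(a) $f(x,u)=A(x)+B(x)u$ for Borel maps $A,B$ with $\|B(x)\|_{\rm op}\le L$ for all $x$.

(b) There are unknown matrices with $\|K_\star\|_{\rm op}\le\mathcal K$ and $I\preceq P_\star\preceq\kappa I$ such that $\|f(x,K_\star x)\|_{P_\star}\le q\|x\|_{P_\star}$ for all $x$.

Let $\mathcal F$ be the class of these plants.

**Remark 1.** This is the control-affine case of Assumption 1 in Anonymous (2026), with $q=q_1-q_2$ and $\kappa=\overline v/\underline v$ in the notation used there. Proposition 1 shows that our positive results fail if $f$ is only assumed Lipschitz in $u$.

A *controller* selects $u_t$ as a Borel function of $x_0,\dots,x_t$ and a random seed. Its inputs may be arbitrarily large. Disturbances are *oblivious*: the sequence $(w_t)$ is deterministic, or random and independent of the seed. This includes Gaussian noise with unknown covariance.

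The *minimax gain* $\Gamma_\delta$ is the infimum of the numbers $\Gamma$ for which some controller satisfies

$$\mathbb P\left(\sum_{t=0}^N\|x_t\|^2\le\Gamma\Big(\|x_0\|^2+\sum_{t=0}^{N-1}\|w_t\|^2\Big)\right)\ge1-\delta \tag{2}$$

for all $f\in\mathcal F$, initial states, oblivious disturbances, and horizons $N$. Define

$$\varrho=\frac{q(\kappa+1)}{2\sqrt\kappa},\qquad \Lambda=\max\{1,L\mathcal K\},\qquad D_\delta=d^3+d\log\frac1\delta .$$

**Algorithm 1 (normalized one-point adaptation).**

*Require:* $\varrho<1$ and a rule that selects a weight $a_t\ge0$ from $x_0,\dots,x_t$.

Set $\epsilon=(1-\varrho)/14$, $\alpha=\epsilon^3/(14d^2L^2\Lambda^2)$, and $K_0=0$. For $t=0,1,\dots$:

1. `Dither`: draw $\xi_t$ uniformly from $\{\pm d^{-1/2}\}^d$, independently of the past.
2. `Apply`: use $u_t=K_tx_t+(\epsilon/L)\|x_t\|\xi_t$ and observe $x_{t+1}$.
3. `Estimate`: set $G_t=\frac{dL}{2\epsilon}\,a_t\|x_{t+1}\|^2\,\xi_tn_t^\top$, where $n_t=x_t/\|x_t\|$. If $x_t=0$, set $n_t=0$.
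4. `Update`: let $K_{t+1}$ be the Frobenius projection of $K_t-\alpha G_t$ onto $\{K:\|K\|_{\rm op}\le\mathcal K\}$.

The projection clips singular values, so each step takes polynomial time. Since $\|u_t\|\le(\mathcal K+1/L)\|x_t\|$, our bounds on the state also bound the input.

## 3 THEORETICAL RESULTS

We begin below the threshold.

**Theorem 1.** *Suppose that Assumption 1 holds and $\varrho<1$. Run Algorithm 1 with $a_t=1/\sum_{s\le t}\|x_s\|^2$, taking $a_t=0$ if the sum vanishes. For every $\delta\in(0,1)$, inequality (2) holds with*

$$\log\Gamma=\frac{C\Lambda^4}{(1-\varrho)^4}\Big(d^3+d\log\frac1\delta\Big),$$

*where $C$ is an absolute constant.*

**Remark 2.** The algorithm descends the Euclidean norm of the next state, although $K_\star$ need not contract that norm. Euclidean contraction is guaranteed only for $\kappa<q^{-2}$, whereas Theorem 1 covers

$$\kappa<q^{-2}\big(1+\sqrt{1-q^2}\big)^2 .$$

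For $q=1/2$, the two limits are $4$ and about $13.9$. The property we use is strict passivity of the unknown closed loop, from an additive disturbance to the next state (Lemma 1).

The next theorem accounts for both terms in the exponent.

**Theorem 2.** *There are absolute constants $c,C,d_0>0$ with the following property. Let $L\mathcal K\ge36$ and $d_x\ge d\ge d_0$, let $q$ and $\kappa$ be arbitrary, and fix any controller.*

*(a) For $w\equiv0$ and $T=\lfloor cd^3\rfloor$, there are $f\in\mathcal F$ and a unit vector $x_0$ such that*
$$\mathbb P(\|x_T\|\ge2^T)\ge2/3 .$$

*(b) For every integer $1\le T\le e^{cd}$ and every oblivious disturbance law with $\sup_t\mathbb E\|w_t\|^2\le1$, there are $f\in\mathcal F$ and a unit vector $x_0$ such that*
$$\mathbb P(\|x_T\|\ge2^T)\ge\tfrac1{32}e^{-CT/d}.$$

*In both parts, the plant satisfies $f(x,K_\star x)=0$ for all $x$.*

Above the threshold, a plant can imitate an unstabilizable linear system for an exponentially long time.

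**Theorem 3.** *Let $\varrho>1$, $L\mathcal K\ge1$, and $d_x>d$. There are $g>1$ and $c>0$, depending only on $(q,\kappa)$, and a known constant matrix $B$ with the following property. For every controller, initial state, and oblivious disturbance law, there is a globally Lipschitz plant $A(x)+Bu$ in $\mathcal F$ such that, with probability at least $1-2e^{-cd}$, the first state coordinate obeys*

$$x^{(1)}_{t+1}=g\,x^{(1)}_t+w^{(1)}_t\qquad\text{for all }t<\lfloor e^{cd}\rfloor . \tag{3}$$

Together, these theorems give the phase transition.

**Corollary 1.** *Fix $(L,\mathcal K,q,\kappa)$ with $L\mathcal K\ge36$. There are $c,C,d_0>0$, depending only on these parameters, such that the following statements hold for $d_x>d\ge d_0$.*

*(a) If $\varrho<1$ and $\exp(-e^{cd})\le\delta\le1/2$, then*
$$c\Big(d^3+d\log\frac1\delta\Big)\le\log\Gamma_\delta\le C\Big(d^3+d\log\frac1\delta\Big).$$

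*(b) If $\varrho>1$ and $\delta\le1/2$, then $\log\Gamma_\delta\ge e^{cd}$.*

*(c) For any $\varrho$, every deterministic controller has worst-case gain at least $\exp(e^{cd})$.*

*(d) For any $\varrho$, let $w_t$ be i.i.d. $\mathcal N(0,\Sigma_w)$ with $\operatorname{tr}\Sigma_w\le1$. For every controller there are $f\in\mathcal F$, a unit vector $x_0$, and a time $T\le e^{Cd}$ with $\mathbb E\|x_T\|^2\ge\exp(e^{cd})$. On the same plant, $K_\star$ keeps $\mathbb E\|x_t\|^2\le1$ at all times.*

**Remark 3.** By part (d), consider any bound on the expected regret for the cost $\sum_t\|x_t\|^2$ that is uniform over $\mathcal F$ and polynomial in the horizon. Its constant must be at least doubly exponential in $d$, even when $P_\star$ and $\Sigma_w$ are known. Parts (a) and (c) show that below the threshold, randomization removes a full level of exponentiation.

In Theorem 1, the exponential factor multiplies the whole disturbance energy. If a noise bound is available, other weights confine it to a lower-order term.

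**Theorem 4.** *Suppose that Assumption 1 holds and $\varrho<1$. Given $\sigma>0$, $\delta\in(0,1)$, and $N\ge D_\delta$, run Algorithm 1 with the weights (13). If $\|x_0\|\le\sigma$ and the oblivious disturbance satisfies $\|w_t\|\le\sigma$ for $t<N$, then with probability at least $1-\delta$,*

$$\frac1N\sum_{t=0}^{N-1}\|x_t\|^2\le\sigma^2\big(C+e^{CD_\delta}N^{-c}\big).$$

*The constants $c,C>0$ depend only on $\varrho$ and $\Lambda$.*

For Gaussian noise, the disturbance condition holds with probability at least $1-\delta$ whenever $\sigma\ge\sqrt{\operatorname{tr}\Sigma_w}+\sqrt{2\|\Sigma_w\|_{\rm op}\log(N/\delta)}$.

Finally, the affine dependence on the input cannot be dropped.

**Proposition 1.** *Replace Assumption 1(a) by the condition that $f$ is $L$-Lipschitz in $u$. Let $L\mathcal K\ge1$, $\kappa=1$, and $d_x=1$. There are $g>1$ and $c>0$, depending only on $q$, such that for every controller, initial state, and oblivious disturbance law, some plant satisfies (3) with probability at least $1-e^{-cd}$.*

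**Remark 4.** We do not settle the boundary case $\varrho=1$ or locate the threshold when $L\mathcal K<1$. The plants in Theorem 2 are discontinuous in $x$, as Assumption 1 permits. Algorithm 1 stabilizes the trajectory but does not return a certified fixed gain, and Theorem 4 does not assert convergence to the optimal cost.

All proofs are in Appendices B and C.

## A NOTATION AND LITERATURE COMPARISONS

### A.1 Notation

The Euclidean norm is $\|\cdot\|$, and $\|x\|_P^2=x^\top Px$. Matrices carry the Frobenius inner product. The constants $c,C$ may change from line to line.

We use the following standard estimates (see Vershynin, 2018).

- Let $n$ be uniform on $\mathbb S^{d-1}$. For a unit vector $v$, $\mathbb P(|\langle n,v\rangle|>s)\le2e^{-ds^2/2}$. A 1-Lipschitz function of $n$ deviates from its mean by more than $s$ with probability at most $2e^{-cds^2}$.
- A $d\times d$ standard Gaussian matrix has operator norm above $3\sqrt d$ with probability at most $e^{-d/2}$.
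- $\mathbb P(\chi_m^2\le m/2)\le e^{-m/16}$, and $\mathbb P(|\chi^2_m/m-1|>s)\le2e^{-ms^2/8}$ for $0<s<1$.

We also use the logarithmic Sobolev inequality (Gross, 1975). For $K\sim\mathcal N(0,s^2I)$ and bounded Lipschitz $\phi$,

$$\mathbb E\Big[\phi^2\log\frac{\phi^2}{\mathbb E\phi^2}\Big]\le2s^2\,\mathbb E\|\nabla\phi\|^2. \tag{4}$$

### A.2 Related work

**The cost of stabilization.** The closest quantitative results concern linear or nearly linear plants (Chen & Hazan, 2021; Ghai et al., 2022; Tsiamis et al., 2022), or finite candidate sets (Li et al., 2023; Sun & Jadbabaie, 2026). Rantzer (2026) studies the minimax gain of randomized controllers for linear plants. Xie & Guo (2000) and Liu (2026) ask whether uncertain nonlinear systems can be stabilized at all. Our threshold concerns how the cost grows with dimension.

**Techniques.** The components of Algorithm 1 are classical. The gradient estimate is of the one-point type of Flaxman et al. (2005), and the descent inequality is due to Zinkevich (2003). Normalization by accumulated energy appears in Goodwin et al. (1981). Positive-real conditions have long been used to analyze recursive schemes (Ljung, 1977). Dithering to overcome an unknown control direction is the idea behind stabilization by extremum seeking (Scheinker & Krstić, 2013; Radenković & Altman, 2016).

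Theorem 2(a) is related to the derivative-free lower bounds of Shamir (2013). Its use of (4) to bound mutual information follows Aras et al. (2019). Fan & Glynn (2021) obtain heavy regret tails for bandit algorithms by a change of measure. Hiding the useful actions in a spherical cap is a standard device for nonlinear bandits (see Dong et al., 2021). To our knowledge, the threshold, the matching exponent, and the tail bound for all controllers are new.

## B AUXILIARY RESULTS

### B.1 Passivity of the unknown closed loop

Write $F(x)=f(x,K_\star x)$.

**Lemma 1.** *Under Assumption 1 with $\varrho<1$, we have $\|F(x)\|\le2\|x\|$. Moreover, there is a function $S$ with $0\le S(x)\le\|x\|^2$ such that*

$$\langle z,z-F(x)\rangle\ge(1-\varrho)\|z\|^2+S(z)-S(x)\qquad\text{for all }x,z. \tag{5}$$

*Proof.* First, $\|F(x)\|\le q\sqrt\kappa\|x\|\le2\varrho\|x\|$.

Set $P=P_\star/\sqrt\kappa$ and $S(x)=\frac q2\|x\|_P^2$. The spectrum of $P$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$. As in the usual proof of the Kantorovich inequality, this gives $\frac q2(P+P^{-1})\preceq\varrho I$. Hence $S(x)\le\|x\|^2$, and

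$$\langle z,F(x)\rangle\le q\|z\|_{P^{-1}}\|x\|_P\le\tfrac q2\|z\|_{P^{-1}}^2+S(x)\le\varrho\|z\|^2-S(z)+S(x).\qquad\square$$

### B.2 A weighted energy bound

**Lemma 2.** *Under Assumption 1 with $\varrho<1$, run Algorithm 1 with a deterministic disturbance. Fix $N$ and a stopping time $\tau$. Suppose that*

$$a_t\|x_t\|^2\le1,\quad a_t\|w_t\|^2\le1\quad(\tau\le t<N),\qquad a_t\le(1+\epsilon)a_{t-1}\quad(\tau<t<N).$$

*Then, with probability at least $1-\delta$, simultaneously for all $n$ with $\tau\le n\le N$,*

$$X:=\sum_{t=\tau}^{n-1}a_t\|x_{t+1}\|^2\le\frac{\Omega}{2\epsilon^2}+\frac{220\Lambda^4}{\epsilon^4}D_\delta,\qquad\text{where }\Omega:=\sum_{t=\tau}^{n-1}a_t\|w_t\|^2 .$$

*Proof.* All sums run over $\tau\le t<n$. Let $\mathbb E_t$ denote expectation given $\xi_0,\dots,\xi_{t-1}$.

**Step 1: compute the mean update.** Put $\Delta_t=K_t-K_\star$ and write $x_{t+1}=y_t+e_t$, where

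$$y_t=F(x_t)+B(x_t)\Delta_tx_t+w_t,\qquad e_t=(\epsilon/L)\|x_t\|B(x_t)\xi_t .$$

The vector $y_t$ is determined before $\xi_t$ is drawn, and $\|e_t\|\le\epsilon\|x_t\|$. Odd moments of $\xi_t$ vanish and $\mathbb E\xi_t\xi_t^\top=I/d$. Thus $\mathbb E_tG_t=a_tB(x_t)^\top y_tx_t^\top$, and

$$\mathbb E_t\langle G_t,\Delta_t\rangle=a_t\langle y_t,\,y_t-F(x_t)-w_t\rangle .$$

**Step 2: apply passivity.** Substitute $y_t=x_{t+1}-e_t$ and use $\|F(x_t)\|\le2\|x_t\|$. This gives

$$\langle y_t,y_t-F(x_t)\rangle\ge\langle x_{t+1},x_{t+1}-F(x_t)\rangle-\epsilon\|x_{t+1}\|^2-3\epsilon\|x_t\|^2.$$

Young's inequality gives

$$\langle y_t,w_t\rangle\le\epsilon\|x_{t+1}\|^2+\epsilon\|x_t\|^2+\|w_t\|^2/(2\epsilon).$$

The conditions on the weights, with summation by parts for the second bound, imply

$$\sum a_t\|x_t\|^2\le1+2X,\qquad\sum a_t\big(S(x_{t+1})-S(x_t)\big)\ge-1-\epsilon X .$$

By (5) and $1-\varrho=14\epsilon$, on every sample path,

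$$\sum\mathbb E_t\langle G_t,\Delta_t\rangle\ge12\epsilon X-4\epsilon(1+2X)-1-\epsilon X-\frac\Omega{2\epsilon}\ge3\epsilon X-2-\frac\Omega{2\epsilon}. \tag{6}$$

**Step 3: bound the total descent.** Let $M_t=a_t(\|y_t\|+\epsilon\|x_t\|)^2$. It is determined before $\xi_t$ is drawn and dominates $a_t\|x_{t+1}\|^2$. We have

$$\|x_{t+1}\|\le\|y_t\|+\epsilon\|x_t\|\le(2+2\Lambda+\epsilon)\|x_t\|+\|w_t\|\le6\Lambda\max\{\|x_t\|,\|w_t\|\}, \tag{7}$$

so $M_t\le36\Lambda^2$. Also $M_t\le2a_t\|x_{t+1}\|^2+8\epsilon^2a_t\|x_t\|^2$, so $\sum M_t\le3X+1$. Therefore

$$\sum M_t^2\le108\Lambda^2(X+1).$$

The projection is nonexpansive, which gives

$$\|\Delta_{t+1}\|_F^2\le\|\Delta_t\|_F^2-2\alpha\langle G_t,\Delta_t\rangle+\alpha^2\|G_t\|_F^2 .$$

The matrix $\Delta_\tau$ has rank at most $d$, so $\|\Delta_\tau\|_F^2\le4d\mathcal K^2$. Moreover, $\|G_t\|_F\le dLM_t/(2\epsilon)$. Summing and inserting the value of $\alpha$ yields

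$$\sum\langle G_t,\Delta_t\rangle\le28\Lambda^4\epsilon^{-3}d^3+\epsilon(X+1). \tag{8}$$

**Step 4: control the fluctuations.** Put $Z_t=\langle G_t,\Delta_t\rangle$. Then

$$|Z_t|\le\frac{dLM_t}{2\epsilon}\,|\langle\xi_t,\Delta_tn_t\rangle|,\qquad\|\Delta_tn_t\|\le2\mathcal K .$$

By symmetrization and the bound $\mathbb E\cosh\langle\xi_t,v\rangle\le e^{\|v\|^2/(2d)}$,

$$\mathbb E_te^{\lambda(\mathbb E_tZ_t-Z_t)}\le\mathbb E_t\cosh(2\lambda Z_t)\le\exp\big(2\lambda^2d\Lambda^2M_t^2/\epsilon^2\big).$$

Take $\lambda=\epsilon^3/(216d\Lambda^4)$ and apply Ville's inequality to the resulting supermartingale, started at $\tau$. With probability at least $1-\delta$, for all $n$,

$$\sum(\mathbb E_tZ_t-Z_t)\le\epsilon(X+1)+216\Lambda^4\epsilon^{-3}d\log(1/\delta). \tag{9}$$

Combining (6), (8), and (9) gives $\epsilon X\le3+\Omega/(2\epsilon)+216\Lambda^4\epsilon^{-3}D_\delta$. The claim follows. $\square$

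### B.3 Plants that rarely differ

**Lemma 3.** *Let $f_0$ be a plant, and let $f_\theta$ be a jointly measurable family with a random parameter $\theta$. Suppose that $\mathbb P_\theta(f_\theta(x,u)\ne f_0(x,u))\le p$ for every $(x,u)$. Fix a controller, an initial state, an oblivious disturbance law, and $T$. For some $\theta$, with probability at least $1-Tp$, the closed loop of $f_\theta$ satisfies $x_{t+1}=f_0(x_t,u_t)+w_t$ for all $t<T$.*

*Proof.* Run the controller on $f_0$ and draw $\theta$ independently. With probability at least $1-Tp$, the two plants agree at the first $T$ state–input pairs. On this event, the same seed and disturbance produce the same trajectory on $f_\theta$. Fubini's theorem provides a fixed $\theta$. $\square$

## C MATHEMATICAL PROOFS

### C.1 Proof of Theorem 1

Condition on the disturbance. Set

$$E_t=\sum_{s\le t}\|x_s\|^2,\qquad W=\|x_0\|^2+\sum_{t<N}\|w_t\|^2 .$$

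If $W=0$, the trajectory vanishes by (7). Otherwise, let $\tau$ be the first time at which $E_t\ge W$. There is nothing to prove when $\tau>N$.

Suppose that $\tau\le N$. Then $E_\tau\le37\Lambda^2W$. This is immediate for $\tau=0$ and follows from (7) for $\tau>0$. From time $\tau$ onward, the weights $a_t=1/E_t$ are nonincreasing and satisfy the hypotheses of Lemma 2, with $\Omega\le1$. Outside an event of probability at most $\delta$,

$$\log\frac{E_N}{E_\tau}=\sum_{t=\tau}^{N-1}\log\big(1+a_t\|x_{t+1}\|^2\big)\le221\Lambda^4\epsilon^{-4}D_\delta .$$

Since $\epsilon=(1-\varrho)/14$, this proves the theorem. $\square$

### C.2 Proof of Theorem 2

Rescale the input so that $L=1$ and $\mathcal K\ge36$. We work in $\mathbb R^d$. Any further state coordinates are ignored by the plant and mapped to zero, so they carry no information once the disturbance is fixed. All constants in this proof are absolute, and $d$ is large.

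**Step 1: construct a random plant.** Let $\psi(z)=\cos(\pi z/2)\mathbf 1\{|z|\le1\}$. For $\eta\in[0,1/2]$, define the probability density

$$p_\eta(z)=(1-\eta)\psi(z)^2+\tfrac\eta4\mathbf 1\{|z|\le2\}.$$

Draw the following objects independently:

- a matrix $K\in\mathbb R^{d\times d}$ with i.i.d. $\mathcal N(0,144/d)$ entries;
- a uniform unit vector $x_0$;
- for each $j\in\mathbb Z$, a Haar orthogonal matrix $O_j$ and a scalar $\zeta_j\sim p_\eta$.

Put $\beta_j=e^{(\zeta_j-2)/10}\in[2/3,1]$. Define $f(0,u)=0$ and, for $x\ne0$,

$$f(x,u)=\beta_jO_j(u-Kx),\qquad j=\lfloor\log_2\|x\|\rfloor .$$

If $\|K\|_{\rm op}\le36$, then $f\in\mathcal F$ and $f(x,Kx)=0$. This condition fails with probability at most $e^{-d/2}$.

Fix a disturbance sequence and write

$$n_t=\frac{x_t}{\|x_t\|},\qquad\bar u_t=\frac{u_t}{\|x_t\|},\qquad r_t=\max\{3,\|\bar u_t-Kn_t\|\}.$$

We use an auxiliary law $\mathsf P$, with the same controller and the same law of $(K,x_0)$, under which

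$$x_{t+1}=e^{(Y_t-2)/10}\|x_t\|\,o_t+w_t,\qquad Y_t=Z_t+10\log r_t . \tag{10}$$

Here $Z_t\sim p_\eta$ and the uniform unit vector $o_t$ are drawn independently at each step. Let

$$\mathcal E=\{\|K\|_{\rm op}\le36\}\cap\bigcap_{t<T}\big\{\|\bar u_t-Kn_t\|\ge3,\ \|x_{t+1}\|\ge2\|x_t\|\big\}.$$

As long as these conditions hold, each state lies in a dyadic shell that has not been visited before. The pair $(\zeta_j,O_j)$ of that shell is independent of the past, so the next transition of the random plant has the law (10). Hence $\mathcal E$ has the same probability for the random plant as under $\mathsf P$. On $\mathcal E$ we have $\|x_T\|\ge2^T$. By Fubini's theorem, it suffices to bound $\mathsf P(\mathcal E)$ from below.

**Step 2: bound the information for part (a).** Take $\eta=0$ and $w\equiv0$. Under $\mathsf P$, the norm at least doubles at every step, and the directions $n_t$ are i.i.d. uniform.

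Let $H_t$ consist of the seed and $(n_s,Y_s)_{s<t}$. Given the seed and the directions, the density of $(Y_0,\dots,Y_{T-1})$ is $\phi_y(K)^2$, where

$$\phi_y(K)=\prod_{t<T}\psi\big(y_t-10\log r_t(K)\big).$$

For fixed $y$, the inputs $\bar u_t$ do not depend on $K$. Thus $\phi_y$ is bounded and Lipschitz, and $\|\nabla_K\log r_t\|_F\le1/3$ almost everywhere.

The score $\nabla_K\log\phi_Y^2$ is the sum of the terms $-20(\psi'/\psi)(Z_t)\nabla_K\log r_t$. These are martingale differences because $\int\psi\psi'=0$. Since $4\int(\psi')^2=\pi^2$, the score has second moment at most $100\pi^2T/9$. Applying (4) to $\phi_y$ and integrating over $y$ gives

$$I(K;H_T)\le2\cdot\frac{144}d\cdot\frac14\cdot\frac{100\pi^2T}9=\frac{800\pi^2T}d .$$

Let $\pi_t$ be the posterior density of $K$ given $H_t$, relative to the prior, and put $i_t=\log\pi_t(K)$. Given $(K,H_t)$, the mean of $i_{t+1}-i_t$ is a relative entropy. Thus $(i_t)$ is a submartingale. We have $\mathbb Ei_T=I(K;H_T)$, and $\mathbb Ee^{-i_T}\le1$ implies $\mathbb Ei_T^-\le1$. By Doob's inequality,

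$$\mathsf P\Big(\max_{t\le T}i_t>\frac{d^2}{64}\Big)\le\frac{64}{d^2}\Big(\frac{800\pi^2T}d+1\Big)\le\frac14, \tag{11}$$

provided that $T=\lfloor cd^3\rfloor$ with $c$ small enough.

**Step 3: show that an accurate input is unlikely.** Fix $t<T$ and condition on $H_t$. Let $\nu$ be the posterior restricted, without renormalization, to

$$\{K:\pi_t(K)\le e^{d^2/64},\ \|K\|_{\rm op}\le36\}.$$

The direction $n_t$ is independent of $(K,H_t)$, and $\bar u_t$ is a function of $(H_t,n_t)$. By Jensen's inequality and the triangle inequality,

$$\Big(\mathbb E_{n}\,\nu\{K:\|\bar u_t(n)-Kn\|<3\}\Big)^2\le\iint\mathbb P_n\big(\|(K-K')n\|<6\big)\,\nu(dK)\,\nu(dK').$$

We split the double integral into two parts.

Under the product prior, $\|K-K'\|_F^2$ has the law of $(288/d)\chi^2_{d^2}$. The pairs with $\|K-K'\|_F^2\le144d$ therefore have $\nu\otimes\nu$-measure at most $e^{d^2/32}e^{-d^2/16}$.

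For every other pair, the function $n\mapsto\|(K-K')n\|$ is 72-Lipschitz and has second moment above 144. Its variance is $O(1/d)$, so its mean exceeds 9. It is below 6 with probability at most $2e^{-c'd}$.

Consequently,

$$\mathsf P\big(\|\bar u_t-Kn_t\|<3,\ i_t\le d^2/64,\ \|K\|_{\rm op}\le36\big)\le Ce^{-c''d}.$$

A union bound and (11) give

$$\mathsf P(\mathcal E^c)\le e^{-d/2}+\tfrac14+CTe^{-c''d}\le\tfrac13 .$$

This proves part (a).

**Step 4: construct an uninformative law for part (b).** Take $\eta=1/d$, and fix a disturbance with $\|w_t\|\le6\cdot2^t$ for all $t$. Define a second law $\mathsf Q$ by the first equation of (10), with

$$Y_t=Z_t^\circ+10\log r_t^\circ,\qquad Z_t^\circ\sim\psi^2,\qquad r_t^\circ=\sqrt{\|\bar u_t\|^2+144}.$$

Under $\mathsf Q$, the trajectory is independent of $K$. Moreover, $\|x_{t+1}\|\ge8\|x_t\|-6\cdot2^t$. By induction, the norm at least doubles at every step.

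Set

$$U_t=\left|\frac{\|\bar u_t-Kn_t\|^2}{(r_t^\circ)^2}-1\right| .$$

Given the trajectory, $Kn_t$ has the law of $12v/\sqrt d$ with $v\sim\mathcal N(0,I_d)$. Expanding the square and using $24\|\bar u_t\|\le(r_t^\circ)^2$ shows that $U_t$ is stochastically dominated by

$$|v_1|/\sqrt d+\big|\|v\|^2/d-1\big| .$$

Therefore,

$$\mathbb E_{\mathsf Q}U_t^2\le C/d,\qquad\mathbb E_{\mathsf Q}U_t^4\le C/d^2,\qquad\mathsf Q(U_t>1/10)\le4e^{-c'd}. \tag{12}$$

On $\{U_t\le1/10\}$ we have $r_t=\|\bar u_t-Kn_t\|>3$. On the same event, the shift $h_t=10\log(r_t/r_t^\circ)$ satisfies $|h_t|\le6U_t\le1$.

**Step 5: change the measure.** For $|h|\le1$, the support of $\psi$ lies inside that of $p_\eta(\cdot-h)$. On the latter set,

$$p_\eta(z-h)\ge\max\{\psi(z-h)^2/2,\ \eta/4\},$$

$$|\psi(z)^2-p_\eta(z-h)|\le C\big(|h|\psi(z-h)+h^2+\eta\big).$$

The second bound holds because $\psi$ is Lipschitz. It follows that

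$$\int\frac{\psi(z)^4}{p_\eta(z-h)}\,dz=1+\int\frac{(\psi(z)^2-p_\eta(z-h))^2}{p_\eta(z-h)}\,dz\le1+C\Big(h^2+dh^4+\frac1d\Big).$$

The one-step likelihood ratio of $\mathsf Q$ to $\mathsf P$ is

$$\ell_t=\frac{\psi(Z_t^\circ)^2}{p_\eta(Z_t^\circ-h_t)} .$$

On $\{U_t\le1/10\}$, its $\mathsf Q$-mean given $K$ and the past is at most $e^{V_t}$, where $V_t=C(U_t^2+dU_t^4+1/d)$. Hence the product

$$R=\prod_{t<T}\ell_te^{-V_t}\mathbf 1\{U_t\le1/10\},$$

taken to be zero if any indicator vanishes, has $\mathsf Q$-mean at most one. By (12), $\mathbb E_{\mathsf Q}\sum_{t<T}V_t\le C_1T/d$.

Let $T\le e^{cd}$ with $c$ small. By (12) and Markov's inequality, the following conditions hold together with $\mathsf Q$-probability at least $1/2$:

$$\|K\|_{\rm op}\le36,\qquad\max_{t<T}U_t\le\frac1{10},\qquad R\le8,\qquad\sum_{t<T}V_t\le\frac{8C_1T}d .$$

Under these conditions, $\mathcal E$ occurs and $\prod_t\ell_t\le8e^{8C_1T/d}$. Thus

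$$\mathsf P(\mathcal E)\ge\tfrac1{16}e^{-8C_1T/d}.$$

Finally, if $\mathbb E\|w_t\|^2\le1$ for all $t$, the disturbance condition of Step 4 fails with probability at most $\sum_t4^{-t}/36<1/2$. The law of the random plant does not depend on $w$. Averaging over $w$ and then fixing the plant and the initial state proves part (b). $\square$

### C.3 Proof of Theorem 3

As before, extra coordinates can be mapped to zero. Write $x=(s,v)\in\mathbb R\times\mathbb R^d$.

**Step 1: choose a linear system and a hidden certificate.** Since $\varrho>1$, we have $\kappa>1$. Put $b=(\kappa-1)/(\kappa+1)$ and fix $g$ with $1<g<\min\{\varrho,1/b\}$. Let

$$f_0(x,u)=(gs,\,Lu),\qquad Bu=(0,\,Lu).$$

For $\theta\in\mathbb S^{d-1}$, define

$$K_\theta x=\frac{gb}L\,s\,\theta,\qquad\|x\|_\theta^2=\|x\|^2+\frac{\kappa-1}2\big(s-\langle\theta,v\rangle\big)^2 .$$

Then $\|K_\theta\|_{\rm op}\le1/L\le\mathcal K$, and the matrix of the quadratic form has eigenvalues $1$ and $\kappa$. Direct calculation gives

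$$\|f_0(x,K_\theta x)\|_\theta^2=g^2s^2\,\|(1,b\theta)\|_\theta^2=\frac{2\kappa}{\kappa+1}\,g^2s^2=q^2\cdot\frac{g^2}{\varrho^2}\cdot\frac{\kappa+1}2s^2 .$$

**Step 2: enforce the certificate.** Let $F_\theta(x)$ be the projection of $f_0(x,K_\theta x)$ onto the ball $\{z:\|z\|_\theta\le q\|x\|_\theta\}$, taken in the norm $\|\cdot\|_\theta$. Set

$$f_\theta(x,u)=F_\theta(x)+B(u-K_\theta x).$$

This plant belongs to $\mathcal F$. It is globally Lipschitz, because projection onto a ball is Lipschitz in both the point and the radius. Wherever the projection is inactive, $f_\theta(x,u)=f_0(x,u)$ for all $u$.

**Step 3: show that the projection is rarely active.** Let $\eta^2=(1-g^2/\varrho^2)/\kappa$. If $|\langle\theta,v\rangle|\le\eta\|v\|$, then

$$\|x\|_\theta^2\ge\frac{\kappa+1}2s^2-(\kappa-1)\eta|s|\|v\|+\|v\|^2\ge\Big(\frac{\kappa+1}2-\frac{(\kappa-1)^2\eta^2}4\Big)s^2\ge\frac{g^2}{\varrho^2}\cdot\frac{\kappa+1}2s^2 .$$

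By Step 1, the projection is then inactive. For uniform $\theta$ and any fixed $(x,u)$, the plants $f_\theta$ and $f_0$ therefore differ with probability at most $2e^{-d\eta^2/2}$. Lemma 3, with $c=\eta^2/4$ and $T=\lfloor e^{cd}\rfloor$, gives (3). $\square$

### C.4 Proof of Corollary 1

(a) The upper bound is Theorem 1. Theorem 2(a) gives $\log\Gamma_\delta\ge cd^3$, which suffices when $\log(1/\delta)\le d^2$.

Otherwise, apply Theorem 2(b) with $w\equiv0$ and $T=\lfloor d\log(1/\delta)/(2C)\rfloor$, where $C$ is the constant of that theorem. This value of $T$ is admissible when the constant $c$ in the corollary is small enough. The event $\|x_T\|\ge2^T$ has probability at least $\sqrt\delta/32>\delta$. Hence $\Gamma_\delta\ge4^T$.

(b) Apply Theorem 3 with $w\equiv0$ and $x_0=(1,0,\dots,0)$, and decrease $c$.

(c) Apply Theorem 2(b) with $w\equiv0$ and the largest admissible $T$. For a deterministic controller, an event of positive probability is certain.

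(d) For the same $T$ and large $d$, Theorem 2(b) gives

$$\mathbb E\|x_T\|^2\ge4^Te^{-CT/d}/32\ge2^T/32 .$$

Under $K_\star$, the plant obeys $x_{t+1}=w_t$. $\square$

### C.5 Proof of Theorem 4

**Step 1: choose the weights.** Condition on the disturbance. Let

$$\gamma=(1+\epsilon)^{-1/2},\qquad\nu=\frac{\log(1+\epsilon)}{\log(6\Lambda)}\in(0,1),\qquad m_0=J\sigma,$$

where the constant $J\ge1$ is fixed in Step 2. Define

$$m_{t+1}=\max\{\|x_{t+1}\|,\gamma m_t,m_0\},\qquad\varphi(m)=\min\Big\{\frac{D_\delta}N\Big(\frac m{m_0}\Big)^{2+\nu},1\Big\},\qquad a_t=\frac{\varphi(m_t)}{m_t^2}. \tag{13}$$

By (7), $\gamma\le m_{t+1}/m_t\le6\Lambda$. As a function of $\log m$, the quantity $\log(\varphi(m)/m^2)$ has slopes $\nu$ and $-2$. Hence $a_{t+1}\le(1+\epsilon)a_t$. Also $a_t\|x_t\|^2\le1$ and $a_t\|w_t\|^2\le\varphi(m_t)/J^2\le1$. Lemma 2 therefore applies with $\tau=0$.

**Step 2: bound a potential.** Put $\Phi(m)=\int_{m_0}^m\varphi(s)\,ds/s$. If $m_{t+1}=\gamma m_t$, then

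$$\Phi(m_{t+1})-\Phi(m_t)\le-c_1\varphi(m_t),\qquad c_1=\gamma^3\log(1/\gamma).$$

Otherwise, the increment is at most $(6\Lambda)^3\log(6\Lambda)\,\varphi(m_t)$, and one of two cases occurs:

- If $m_{t+1}=\|x_{t+1}\|$, then $\varphi(m_t)\le\gamma^{-2}a_t\|x_{t+1}\|^2$.
- If $m_{t+1}=m_0$, then $\varphi(m_t)\le\gamma^{-3}D_\delta/N$.

In all cases,

$$\Phi(m_{t+1})-\Phi(m_t)+c_1\varphi(m_t)\le C_1\big(a_t\|x_{t+1}\|^2+D_\delta/N\big),$$

where $C_1$ depends only on $\epsilon$ and $\Lambda$.

Choose $J^2=\max\{1,C_1/(c_1\epsilon^2)\}$. Sum over $t<n$ and apply Lemma 2. The disturbance term is at most $\frac{c_1}2\sum_{t<n}\varphi(m_t)$ and can be moved to the left. With probability at least $1-\delta$, for all $n\le N$,

$$\Phi(m_n)+\frac{c_1}2\sum_{t<n}\varphi(m_t)\le CD_\delta . \tag{14}$$

**Step 3: sum the costs.** Let $\bar m=m_0(N/D_\delta)^{1/(2+\nu)}$, the point at which $\varphi$ reaches one. Since $m_t\ge m_0$, inequality (14) gives

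$$\sum_{t<N:\ m_t\le\bar m}m_t^2\le m_0^2\,\frac N{D_\delta}\sum_{t<N}\varphi(m_t)\le CNm_0^2 .$$

By (14), at most $CD_\delta$ times $t<N$ have $m_t>\bar m$. At each of them, $\log(m_t/\bar m)\le\Phi(m_t)\le CD_\delta$. These times contribute at most $e^{CD_\delta}m_0^2N^{2/(2+\nu)}$ in total. Since $\|x_t\|\le m_t$, the theorem follows with $c=\nu/(2+\nu)$. $\square$

### C.6 Proof of Proposition 1

Let $g=1+q/2$, and let $\theta$ be uniform in the ball of radius $1/L$ in $\mathbb R^d$. Define

$$f_\theta(x,u)=\operatorname{sgn}(x)\min\{g|x|,\ q|x|+L\|u-\theta x\|\}.$$

This plant is $L$-Lipschitz in $u$ and satisfies $f_\theta(x,\theta x)=qx$, with $\|\theta\|\le\mathcal K$. It differs from $f_0(x,u)=gx$ only if $x\ne0$ and $\|\theta-u/x\|<(1-q/2)/L$. By comparing volumes, this has probability at most $(1-q/2)^d$. Apply Lemma 3 with $c=-\frac12\log(1-q/2)$ and $T=\lfloor e^{cd}\rfloor$. $\square$
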